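\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{re}{Remark}[section]
\newtheorem{exam}{Example}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{Copulas that preserve both the light- and the heavy-tailed asymptotics of higher-order conditional tail moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang and Cheng (2025) obtained two asymptotic formulas for the moments of one loss, given that two portfolios built from $n\geq2$ i.i.d.\ loss pairs both collapse. One formula is for light-tailed convolution-equivalent marginals, the other is for regularly varying marginals, and both were proved under the FGM copula. We determine all copulas under which both formulas hold for all such marginals. Let $h(u,v)$ be the survival copula divided by $uv$. For non-negative losses, it is necessary and sufficient that $h$ be bounded and that $1+h$ vary slowly in $u$ at the origin. For real-valued losses, with the formulas required for both portfolios, one must add slow variation in $v$ and $h\to1$ at the corners $(0,1)$ and $(1,0)$. The main step is a construction. Whenever $h$ is unbounded but grows more slowly than every power of $1/u$, there are convolution-equivalent marginals under which, along a sequence of thresholds, all assets share the loss equally. For fixed continuous marginals on $[0,\infty)$ with tails asymptotic to multiples of $x^{-a}e^{-\gamma x}$, $a>1$, we also find the critical logarithmic growth of $h$.
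\end{abstract}

\textbf{Keywords}: Asymptotics, Convolution equivalence, Survival copula, Regular variation, Conditional tail moment.

\textbf{Mathematics Subject Classification (2020)} Primary 62P05 $\cdot$ Secondary 62H05, 91G70

\section{Introduction}

Consider an investment portfolio with net losses $X_1,\dots,X_n$, $n\geq2$, and a hedging portfolio with net losses $Y_1,\dots,Y_n$. The pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ with marginal distributions $F$ and $G$. Write $S_n=\sum_{i=1}^nX_i$ and $T_n=\sum_{i=1}^nY_i$. Chen et al.\ (2025) measured the part played by the $k$th asset in a collapse of both portfolios by
\begin{align}\label{TM}
\rho_k(x,y;\beta,\zeta)=E\left(X_k^\beta\,\middle|\,X_k>\zeta x,\ S_n>x,\ T_n>y\right).
\end{align}
As in their proofs, the event $\{X_k>\zeta x\}$ is omitted when $\zeta=0$, and $\beta$ is then an integer.

They assumed the Farlie-Gumbel-Morgenstern (FGM) copula and let $x\wedge y\to\infty$. For $F$ and $G$ in the convolution-equivalent class $\mathscr S(\gamma)$, $\gamma>0$, and $\beta>0$, they proved
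\begin{align}\label{L}
\rho_k(x,y;\beta,\zeta)\sim x^\beta\quad(0<\zeta<1),\qquad \rho_k(x,y;\beta,0)\sim\frac{x^\beta}{n}.\tag{L}
\end{align}
For $F$ and $G$ in the regularly varying class $\mathscr R_{-\alpha}$ and $0<\beta<\alpha$, they proved
\begin{align}\label{H}
\rho_k(x,y;\beta,\zeta)\sim \frac{\alpha x^\beta}{\alpha-\beta}\quad(0<\zeta\leq1),\qquad \rho_k(x,y;\beta,0)\sim\frac{\alpha x^\beta}{n(\alpha-\beta)},\tag{H}
\end{align}
the last relation under the condition $F(-x)=O(\Fb(x))$. The FGM parameter appears in neither formula. Since the FGM family is narrow, one would like to know how far this insensitivity to dependence extends.

The measure (\ref{TM}) builds on the joint expected shortfall of Ji et al.\ (2021) and on the tail moments studied by Li (2023) and Wang and Li (2024). For heavy-tailed losses, related quantities have been treated well beyond the FGM family. Li (2018) derived joint tails of two sums under strong asymptotic independence, which requires $P(X>x,Y>y)/(\Fb(x)\Gb(y))$ to converge. Konstantinides and Passalidis (2024) weakened the dependence assumptions. They also observed that this ratio varies slowly in their bivariate class of regular variation. Das and Fasen-Hartmann (2018) gave copula conditions for the asymptotics of the marginal expected shortfall. More recently, Hu et al.\ (2026) obtained second-order expansions of a conditional higher moment risk measure under the FGM copula. These results give sufficient conditions, and we know of no converse for (\ref{L}) or (\ref{H}).

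This paper gives necessary and sufficient conditions on the copula for (\ref{L}) and (\ref{H}) to hold together for all marginals in their classes. We treat non-negative losses first, and then real-valued losses with the formulas required for both portfolios. The conditions do not involve $n$, $\alpha$ or $\gamma$. The ratio above need not converge, but it must be bounded, and no rate of growth, however slow, can be allowed. For real-valued losses, they also exclude every Gaussian copula with negative correlation, although this is a natural model of a hedge.

The proof that boundedness is necessary uses both formulas. Formula (\ref{H}) rules out power growth of the ratio. For any slower unbounded growth, we construct marginals in $\mathscr S(\gamma)$ that violate (\ref{L}). Under these marginals a collapse of one portfolio is caused by a single asset, while along a sequence of thresholds a collapse of both is caused by all assets equally. These are the two types of behavior that Lehtomaa (2015) distinguished for one sum of two variables. The construction uses the link between $\mathscr S(\gamma)$ and subexponential densities due to Kl\"uppelberg (1989). Irregular subexponential densities were built for other purposes by Watanabe and Yamamuro (2015) and Jiang et al.\ (2018).

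\section{Preliminaries and main results}

We fix $n\geq2$, $\alpha>0$ and $\gamma>0$. Limits are taken as $x\to\infty$ or $x\wedge y\to\infty$ unless another limit is indicated. The symbols $\sim$, $O$ and $o$ have their usual meaning, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$. The letter $C$ denotes a finite constant that may change from line to line.

\subsection{Distribution classes}

Write $\Fb=1-F$ and $\widehat F(\sigma)=\int e^{\sigma x}F(\dd x)$. We say that $F\in\mathscr R_{-\alpha}$ if $\Fb(tx)\sim t^{-\alpha}\Fb(x)$ for every $t>0$. For $\sigma\geq0$, we say that $F\in\mathscr S(\sigma)$ if $\Fb(x-z)\sim e^{\sigma z}\Fb(x)$ for every real $z$, $\widehat F(\sigma)<\infty$, and $\overline{F*F}(x)\sim2\widehat F(\sigma)\Fb(x)$. It is classical that $\mathscr R_{-\alpha}\subset\mathscr S(0)$. By Lemma 5.2 of Pakes (2004), every $F\in\mathscr S(\sigma)$ satisfies
\begin{align}\label{conv}
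\overline{F^{*m}}(x)\sim m\widehat F(\sigma)^{m-1}\Fb(x),\qquad m\geq1.
\end{align}

We shall use two further facts about $F\in\mathscr S(\gamma)$. For large $x$, all $z\geq0$ and each fixed $\eps>0$,
\begin{align}\label{facts}
\Fb(x+z)\leq Ce^{-\gamma z/2}\Fb(x),\qquad P(X_1\wedge X_2>\eps x,\ S_n>x)=o(\Fb(x)).
\end{align}
The first follows by iterating $\Fb(x+1)\leq e^{-\gamma/2}\Fb(x)$. For the second, the event that $S_n>x$ and all but one of the $X_i$ lie in $[-c,c]$ has probability asymptotic to $n(\int_{[-c,c]}e^{\gamma z}F(\dd z))^{n-1}\Fb(x)$. Compare this with (\ref{conv}) and let $c\to\infty$.

\subsection{The survival copula}

Let $D$ be a copula, that is, the distribution function of a pair $(U,V)$ of uniform variables on $(0,1)$. We take $X$ and $Y$ to be non-increasing functions of $U$ and $V$, so that
\[
P(X>x,Y>y)=D(\Fb(x),\Gb(y)).
\]
For $0<u,v\leq1$, put
\begin{align}\label{h}
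h(u,v)=\frac{D(u,v)}{uv},\qquad\text{so that}\qquad h(u,v)\leq\frac1{u\vee v}.
\end{align}
For the FGM copula, $h(u,v)=1+\theta(1-u)(1-v)$. We consider the following conditions.
\begin{itemize}
\item[(C1)] The function $h$ is bounded.
\item[(C2)] For every $s>0$, $1+h(su,v)\sim1+h(u,v)$ as $u\vee v\to0$.
\item[(C2$'$)] For every $s>0$, $1+h(u,sv)\sim1+h(u,v)$ as $u\vee v\to0$.
\item[(C3)] $h(u,v)\to1$ as $(u,v)\to(1,0)$ and as $(u,v)\to(0,1)$.
\end{itemize}
Condition (C3) says that a very large loss on one side of a pair is unlikely to come with a very large gain on the other. It is a copula form of the left-tail part of the tail asymptotic independence of Geluk and Tang (2009).

\subsection{Main results}

The first theorem gives a counterexample to (\ref{L}) for every copula whose ratio $h$ is unbounded and grows more slowly than any power of $1/u$.

\begin{thm}\label{thm1}
Suppose that $h$ is unbounded and that
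\begin{align}\label{P}
K_\lambda:=\sup_{0<u,v\leq1}u^\lambda h(u,v)<\infty\qquad\text{for every }\lambda>0.
\end{align}
Then there are continuous $F,G\in\mathscr S(\gamma)$ on $[0,\infty)$ and sequences $x_j,y_j\to\infty$, none depending on $n$, such that along $(x,y)=(nx_j,ny_j)$,
\begin{align}\label{equal}
\rho_k(x,y;\beta,\zeta)\sim\left(\frac xn\right)^\beta\qquad\text{for all }\beta>0\text{ and }0\leq\zeta<\frac1n.
\end{align}
\end{thm}

The next two theorems are the characterizations.

\begin{thm}\label{thm2}
The following statements are equivalent.
\begin{itemize}
\item[(i)] Formula (\ref{L}) holds for all $F,G\in\mathscr S(\gamma)$ on $[0,\infty)$, and formula (\ref{H}) holds for all $F,G\in\mathscr R_{-\alpha}$ on $[0,\infty)$.
\item[(ii)] The copula satisfies {\rm(C1)} and {\rm(C2)}.
\end{itemize}
\end{thm}

The formulas for the hedging portfolio are obtained by interchanging the roles of $(X,x)$ and $(Y,y)$.

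\begin{thm}\label{thm3}
The following statements are equivalent.
\begin{itemize}
\item[(i)] For both portfolios, (\ref{L}) holds for all $F,G\in\mathscr S(\gamma)$ on $\mathbb R$, and (\ref{H}) holds for all $F,G\in\mathscr R_{-\alpha}$ on $\mathbb R$.
\item[(ii)] The copula satisfies {\rm(C1)}, {\rm(C2)}, {\rm(C2$'$)} and {\rm(C3)}.
\end{itemize}
\end{thm}

The marginals in Theorem \ref{thm1} are adapted to the copula. The last theorem shows how much growth of $h$ is tolerated when standard marginals are fixed in advance.

\begin{thm}\label{thm4}
Let $a>1$ and $\kappa\geq0$. Let $F$ and $G$ be continuous distributions on $[0,\infty)$ whose tails are asymptotic to positive multiples of $x^{-a}e^{-\gamma x}$. Then (\ref{L}) holds for every copula satisfying
\begin{align}\label{log}
\sup_{0<u,v\leq1}h(u,v)\left(\log\frac e{u\vee v}\right)^{-\kappa}<\infty
\end{align}
if and only if $\kappa<a-1$.
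\end{thm}

\begin{re}
For non-negative losses and $\beta\geq1$, symmetry and Jensen's inequality give $\rho_k(x,y;\beta,0)\geq(x/n)^\beta$ under every copula. Relation (\ref{equal}) attains this lower bound. The inverse Gaussian distributions in the simulations of Chen et al.\ (2025) have $a=3/2$, so their critical exponent in Theorem \ref{thm4} is $1/2$.
\end{re}

\begin{re}
Theorem \ref{thm3} shows that the condition $F(-x)=O(\Fb(x))$ is not needed for (\ref{H}). The counterexamples in its proof satisfy that condition, so imposing it admits no further copulas. Chen et al.\ (2025) state (\ref{L}) for $\gamma\geq0$. We take $\gamma>0$, as their proof does, because (\ref{H}) contradicts (\ref{L}) when $\gamma=0$.
\end{re}

\begin{re}
We characterize the two formulas together, and not each one separately. Examples \ref{ex3} and \ref{ex4} show that, for non-negative losses, neither formula alone implies (C1). The necessity statements concern the full limit $x\wedge y\to\infty$, not its restriction to $x=y$.
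\end{re}

\section{Examples}

\begin{exam}[Admissible copulas]
If $D$ has a bounded density, then (C1) and (C3) hold. For (C3), note that $1-uh(u,v)=P(U>u\mid V\leq v)\leq C(1-u)$, and symmetrically. If the density is also continuous at the origin, then (C2) and (C2$'$) hold. This covers the FGM and Frank families. Now let
\[
h(u,v)=1+\tfrac12\ell(u)\ell(v),\qquad \ell(u)=\sin\log\log(e/u).
\]
Since $\ell(1)=0$ and $|(u\ell(u))'|\leq\sqrt2$, this defines a copula with density in $[0,2]$. Since $\ell(su)-\ell(u)\to0$ as $u\to0$, all four conditions hold, although $h$ has no limit at the origin.
\end{exam}

\begin{exam}[Gaussian copulas]
Let $D$ be Gaussian with correlation $r\in(-1,1)$. If $r>0$, then $D(u,u)=u^{2/(1+r)+o(1)}$ as $u\to0$ (Ledford and Tawn, 1996), and (C1) fails. If $r<0$, the density tends to $0$ at the origin, and hence so does $h$. Thus (C1) and (C2) hold, and both formulas are valid for non-negative losses. However, $h(u,v)\to0$ as $u\to0$ for each fixed $v<1$, so (C3) fails. Independence is therefore the only Gaussian copula admitted by Theorem \ref{thm3}.
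\end{exam}

For $0<w\leq1$, let $D_w$ be the copula with density $1/w$ on $(0,w]^2$, density $1/(1-w)$ on $(w,1]^2$, and density $0$ elsewhere. It satisfies $D_w(u,v)\geq uv$.

\begin{exam}[(H) without (L)]\label{ex3}
Let $\omega:(0,1]\to[1,\infty)$ be any non-increasing unbounded function. Choose $w_1\leq1/4$ and $w_{j+1}\leq w_j/2$ with $\omega(w_j)\geq j$. Put $D=(1-\sum_jw_j)D_1+\sum_jw_jD_{w_j}$ and $\nu(w)=\#\{j:w_j\geq w\}$. The lower square of $D_{w_j}$ contributes $(1\wedge w_j/u)(1\wedge w_j/v)$ to $h$. Therefore
\[
1\vee\nu(u\vee v)\leq h(u,v)\leq\nu(u\vee v)+4\leq\omega(u\vee v)+4.
\]
Since $\nu(0+)=\infty$ and $|\nu(sw)-\nu(w)|\leq1+|\log_2s|$, conditions (C2), (C2$'$) and (\ref{P}) hold. Condition (C3) follows from $h\geq1$ and (\ref{h}). By Lemma \ref{heavy} below, (\ref{H}) holds for all regularly varying marginals. By Theorem \ref{thm1}, (\ref{L}) fails for some marginals, however slowly $\omega$ grows.
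\end{exam}

\begin{exam}[(L) without (H)]\label{ex4}
Let $D$ be the mixture of the copulas $D_{e^{-j}}$, $j\geq0$, with weights proportional to $e^{-j/2}(1+j)^{-2}$. Its density is within constant factors of $\sum_je^{j/2}(1+j)^{-2}\mathbf 1(u\vee v\leq e^{-j})$. Hence
\begin{align}\label{power}
h(u,v)\asymp(u\vee v)^{-1/2}\left(\log\frac e{u\vee v}\right)^{-2}\quad\text{on }(0,1]^2.
\end{align}
Let $\cA$ and $\cB$ be events determined by the $X_i$ and by the $Y_i$, respectively. Multiply the $n$ densities and use $\sum_{j_1+\dots+j_n=m}\prod_i(1+j_i)^{-2}\leq C(1+m)^{-2}$. This gives
\[
P(\cA\cap\cB)\leq C\sum_{m\geq0}\frac{e^{m/2}}{(1+m)^2}\,(P(\cA)\wedge e^{-m})(P(\cB)\wedge e^{-m})\leq CD(P(\cA),P(\cB)).
\]
Let $F,G\in\mathscr S(\gamma)$ be supported on $[0,\infty)$. Then $P(S_n>x,T_n>y)\geq D(\Fb(x),\Gb(y))$. With (\ref{conv}) and (\ref{power}), we obtain
\[
P(\cA\mid S_n>x,T_n>y)\leq C\big(P(\cA)/\Fb(x)\big)^{1/2}\qquad\text{whenever }P(\cA)\leq\Fb(x).
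\]
By (\ref{facts}) and Lemma \ref{light}(i) below, (\ref{L}) holds for all these marginals. So assumption (\ref{P}) cannot be removed from Theorem \ref{thm1}. Since $h$ is unbounded, Theorem \ref{thm2} shows that (\ref{H}) fails for some marginals.
\end{exam}

\section{Proofs of the main results}

Throughout this section, we write
\begin{gather*}
\cE=\{S_n>x,\ T_n>y\},\qquad Q=P(\,\cdot\mid\cE),\\
R(x,y)=P(X_1>x,\ T_n>y),\qquad q_x(w)=P(Y>w\mid X>x).
\end{gather*}
Then $q_x(w)=\Gb(w)h(\Fb(x),\Gb(w))$, and by independence of the pairs,
\begin{align}\label{Rq}
R(x,y)=\Fb(x)\,Eq_x(y-T_{n-1}).
\end{align}

\subsection{Some lemmas}

The first lemma is proved one coordinate at a time, as in the usual proof of Harris' inequality. A set is called increasing if its indicator is non-decreasing in each coordinate.

\begin{lemma}\label{dom}
{\rm(i)} If an event $\cA$ satisfies $P(\cA,Y>w)\leq c\,\Gb(w)$ for all real $w$, then $E[\chi(Y);\cA]\leq cE\chi(Y)$ for every non-decreasing $\chi\geq0$.

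{\rm(ii)} For $1\leq i\leq n$, let $F_i$ and $G_i$ be distributions with $P(X>x,Y>y)\leq c_i\overline{F_i}(x)\overline{G_i}(y)$ for all real $x,y$. Then, for increasing Borel sets $A,B\subset\mathbb R^n$,
\[
P\big((X_i)_{i\leq n}\in A,\ (Y_i)_{i\leq n}\in B\big)\leq c_1\cdots c_n\,(F_1\otimes\dots\otimes F_n)(A)\,(G_1\otimes\dots\otimes G_n)(B).
\]
\end{lemma}

\begin{proof}
By monotone limits, the hypotheses extend to closed upper half-lines and to $\mathbb R$. For (i), integrate over the level sets $\{\chi>t\}$. For (ii), fix all pairs except the $i$th. The sections of $A$ and $B$ are upper half-lines, $\mathbb R$ or empty. Hence replacing the law of the $i$th pair by $c_iF_i\otimes G_i$ cannot decrease the measure of the event. Do this for $i=1,\dots,n$ in turn.
\end{proof}

The next lemma is the only place where the sufficiency proofs use (C3).

\begin{lemma}\label{lower}
Let $F,G\in\mathscr S(\gamma)$ or $F,G\in\mathscr R_{-\alpha}$. Suppose that the losses are non-negative or that {\rm(C3)} holds. Then
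\begin{align}\label{tight}
\eta(c):=\sup_{w\in\mathbb R}\big[P(X\leq-c\mid Y>w)+P(Y\leq-c\mid X>w)\big]\to0\quad\text{as }c\to\infty,
\end{align}
and $\Fb(x)\Gb(y)=O(P(X_1>x,\cE))$.
\end{lemma}

\begin{proof}
Relation (\ref{tight}) is trivial for non-negative losses. Otherwise, put $u=\Fb(-c)$ and $v=\Gb(w)$. The first probability equals $1-uh(u,v)$ and is at most $(1-u)/v$. As $u\to1$, it is small for small $v$ by (C3), and for the remaining $v$ by this bound. The second probability is treated symmetrically.

Fix $c>0$ with $\eta(c)\leq1/2$. Consider the event that $X_1>x+nc$, $Y_2>y+nc$, and the other $2n-2$ losses exceed $-c$. It is contained in $\{X_1>x\}\cap\cE$, and its probability is at least $2^{-n}\Fb(x+nc)\Gb(y+nc)\asymp\Fb(x)\Gb(y)$.
\end{proof}

The following two lemmas give sufficient conditions for (\ref{L}) and (\ref{H}).

\begin{lemma}\label{light}
{\rm(i)} Suppose that $Q(X_1\wedge X_2>\eps x)\to0$ for every $\eps>0$. Suppose also that, for some $c>0$ and $d\geq0$,
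\[
Q(X_1<-tx)+Q(X_1>(1+t)x)\leq Cx^de^{-ctx}\qquad\text{for all }t>0\text{ and large }x\wedge y.
\]
Then (\ref{L}) holds.

{\rm(ii)} Let $F,G\in\mathscr S(\gamma)$ and assume {\rm(C1)}. If the losses are non-negative or {\rm(C3)} holds, then (\ref{L}) holds.
\end{lemma}

\begin{proof}
(i) Let $\eps<1/(n+1)$. With $Q$-probability tending to one, every $X_i$ lies in $[-\eps x,(1+\eps)x]$ and at most one exceeds $\eps x$. Since $S_n>x$, exactly one does, and it exceeds $(1-n\eps)x$. By exchangeability, the law of $X_k/x$ under $Q$ converges to the Bernoulli law with mean $1/n$. The tail bound keeps all absolute moments bounded. Hence the moments converge, also after restriction to $\{X_k/x>\zeta\}$ with $0<\zeta<1$. This is (\ref{L}).

(ii) Let $\cA$ be an increasing event in $X_1,\dots,X_n$. Lemma \ref{dom}(ii), relation (\ref{conv}) and Lemma \ref{lower} give
\[
Q(\cA)\leq(\sup h)^n\frac{P(\cA)P(T_n>y)}{P(\cE)}\leq C\frac{P(\cA)}{\Fb(x)}.
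\]
Apply this to $\{X_1\wedge X_2>\eps x,S_n>x\}$, to $\{X_1>(1+t)x\}$, and to $\{S_n-X_1>(1+t)x\}$. The last event contains $\cE\cap\{X_1<-tx\}$. By (\ref{conv}) and (\ref{facts}), the hypotheses of (i) hold.
\end{proof}

\begin{lemma}\label{heavy}
Let $F,G\in\mathscr R_{-\alpha}$ and assume {\rm(C2)}. If the losses are non-negative or {\rm(C3)} holds, then (\ref{H}) holds.
\end{lemma}

\begin{proof}
The function $s\mapsto s(1+h(su,v))$ is non-decreasing, so (C2) holds locally uniformly in $s$. We claim that for all $t,\eps>0$ there is $c>0$ such that
\begin{align}\label{q}
|q_{tx}(w)-q_x(w)|\leq\eps\big(q_x(w)+\Gb(w)\big)+\mathbf 1(|w|\leq c),\qquad x\geq c,\ w\in\mathbb R.
\end{align}
For $w>c$, this follows from (C2) and $\Fb(tx)/\Fb(x)\to t^{-\alpha}$. For $w<-c$, both terms on the left lie in $[1-\eta(c),1]$. For $|w|\leq c$, it is trivial.

Substitute $w=y-T_{n-1}$ and take expectations. By (\ref{conv}), $E\Gb(y-T_{n-1})\sim n\Gb(y)$ and $P(|y-T_{n-1}|\leq c)=o(\Gb(y))$. By (\ref{Rq}) and Lemma \ref{lower}, $\Gb(y)=O(Eq_x(y-T_{n-1}))$. As $\eps$ is arbitrary,
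\begin{align}\label{RV}
R(tx,y)\sim t^{-\alpha}R(x,y),\qquad t>0.
\end{align}

By (C2), $1+h(u/2,v)\leq\sqrt2(1+h(u,v))$ for small $u\vee v$. Iterating and using (\ref{h}), we get $h(u,v)\leq Cu^{-1/2}$ on $(0,1]^2$. Thus $P(X>c\mid Y>w)\leq C\Fb(c)^{1/2}$ for all $w$. With (\ref{tight}), this gives $\sup_wP(|X|>c\mid Y>w)\to0$ as $c\to\infty$. Apply Lemma \ref{dom}(i) to the $l$th pair, conditionally on the others. For fixed $t,\eps>0$ and $l\neq1$, we obtain
\begin{align}\label{two}
P(X_1>tx,\ |X_l|>\eps x,\ T_n>y)=o(R(tx,y))=o(R(x,y)).
\end{align}

Up to $o(R(x,y))$, the probability $P(X_1>tx,\cE)$ therefore lies between the two values $R((t\vee(1\pm n\eps))x,y)$. By (\ref{RV}), it is asymptotic to $(t\vee1)^{-\alpha}R(x,y)$. On $\cE$, some $X_i$ exceeds $x/n$. Using (\ref{two}) again, we get $P(\cE)\sim nR(x,y)$ and
\[
Q(X_k>tx)\to\frac{(t\vee1)^{-\alpha}}n,\qquad Q(X_k<-tx)\to0,\qquad t>0.
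\]

It remains to check uniform integrability. Let $\beta<\beta'<\alpha$. By (\ref{RV}), $R(2x,y)\leq2^{-\beta'}R(x,y)$ for large $x\wedge y$. On $\cE\cap\{|X_k|>tx\}$, some $X_i$ exceeds $tx/n$. Hence, for all $t\geq n$,
\[
Q(|X_k|>tx)\leq nR(tx/n,y)/P(\cE)\leq Ct^{-\beta'}.
\]
The moments of order $\beta$ therefore converge, and (\ref{H}) follows.
\end{proof}

The last lemma supplies the marginals for Theorem \ref{thm1}. For $F\in\mathscr S(1)$, the function $e^x\Fb(x)$ tends to zero. We make it do so arbitrarily slowly along a subsequence of prescribed points, while keeping it small before each of them.

\begin{lemma}\label{build}
Let $M:[0,\infty)\to[1,\infty)$ be non-decreasing with $\log M(x)=o(x)$, and let $s_j\to\infty$ and $L_j\to\infty$. There are an infinite set $J\subset\mathbb N$ and a continuous $F\in\mathscr S(1)$ on $[0,\infty)$ such that $f(x)=e^x\Fb(x)$, $x\geq0$, has the following properties.
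\begin{itemize}
\item[(a)] $f$ is bounded, $\log f$ is $\frac12$-Lipschitz, and $\int_0^\infty f(x)^{1/2}\dd x<\infty$.
\item[(b)] $f(s_j)\geq1/L_j$ for $j\in J$.
\item[(c)] For each $\delta\in(0,1)$, $\int_0^{(1-\delta)s_j}f(x)^{1/2}M(x)\,\dd x=O(L_j)$ as $j\to\infty$ in $J$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: a single peak.} For $x\geq0$, let $\psi_1(x)$ be the minimum of $x/2$ and the least concave majorant of $\sqrt{x\log M(x)}$. For real $x$, put
\[
\psi(x)=\sqrt{1+|x|}-1+\psi_1(|x|).
\]
On $[0,\infty)$, the function $\psi$ is concave and increasing, with $\psi(0)=0$, $\psi(x)\leq x$, $\psi(x)=o(x)$ and $\log M(x)=o(\psi(x))$. It is therefore subadditive on $\mathbb R$, and $\psi(x)-\psi(x-z)\to0$ for fixed $z$. For $|z|\leq|z'|$, concavity gives
\begin{align}\label{defect}
\psi(z)+\psi(z')-\psi(z+z')\geq2\psi(z)-\psi(2z)\geq\tfrac12\sqrt{|z|}-1.
\end{align}
For $0<\eps\leq1$ and $A\geq0$, define
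\[
b_\eps=e^{-\eps\psi},\qquad I(\eps)=\int_{\mathbb R}b_\eps(x)M(|x|)\,\dd x,\qquad B_\eps(A)=4e\int_A^\infty e^{-\eps\sqrt z/2}\dd z.
\]
The function $I$ is finite, non-increasing and at least $1$. By (\ref{defect}), for all real $x$,
\begin{align}\label{bb}
\int_{|z|\wedge|x-z|\geq A}b_\eps(z)b_\eps(x-z)\,\dd z\leq B_\eps(A)\,b_\eps(x).
\end{align}

\textbf{Step 2: a row of peaks.} Put $c_m=2^{-m}(m+1)^{-2}$ for $m\geq0$. Then $\sum_{l=0}^mc_lc_{m-l}\leq14c_m$. For $s>0$, let
\[
\phi(x)=\phi_{\eps,s}(x)=\sum_{m\geq0}c_mb_\eps(x-ms).
\]
Clearly $\phi\leq2$ and $\phi(s)\geq1/8$. Subadditivity of $\psi$, relation (\ref{bb}), and subadditivity of the square root give three bounds that do not depend on $s$:
\begin{align}\label{free}
\phi(x-z)\leq e^{\eps\psi(z)}\phi(x),\qquad \phi*\phi\leq14B_\eps(0)\phi,\qquad\int_{\mathbb R}\phi^{1/2}\leq4I(\eps/2).
\end{align}
If $0\leq x\leq(1-\delta)s$, then $|x-ms|\geq\delta x$ for all $m\geq0$. Since $\psi(\delta x)\geq\delta\psi(x)$,
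\begin{align}\label{before}
\phi(x)\leq2b_{\delta\eps}(x),\qquad0\leq x\leq(1-\delta)s.
\end{align}
Finally, $C_{\eps,s}=\sum_mc_me^{\eps\psi(ms)}$ is finite because $\psi(x)=o(x)$. By subadditivity and dominated convergence,
\begin{align}\label{far}
b_\eps\leq\phi\leq C_{\eps,s}b_\eps,\qquad\phi(x)\sim b_\eps(x)\sum_mc_m.
\end{align}

\textbf{Step 3: choice of parameters.} Start with $\eps_1=1/2$. Given $\eps_i$ and $\phi_1,\dots,\phi_{i-1}$, put
\[
p_i=4^{-i}\big(B_{\eps_i}(0)+I(\eps_i^2/2)\big)^{-2}.
\]
Choose an index $j(i)$, larger than the earlier ones, such that $s_{j(i)}$ is positive and larger than the earlier points, and
\begin{align}\label{choice}
L_{j(i)}\geq\frac8{p_i}+\sum_{l<i}\int_0^\infty\phi_l^{1/2}M.
\end{align}
The integrals are finite by (\ref{far}). Put $\phi_i=\phi_{\eps_i,s_{j(i)}}$ and $C_i=C_{\eps_i,s_{j(i)}}$. We have $\int_0^\infty\phi_i\leq2I(\eps_i)$. By (\ref{far}) and dominated convergence, we can choose $0<\eps_{i+1}\leq\eps_i/2$ with
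\begin{align}\label{next}
\int_0^\infty\phi_ie^{\eps_{i+1}\psi}\leq3I(\eps_i).
\end{align}

Let $J=\{j(i):i\geq1\}$, $\Phi=\sum_ip_i\phi_i$ and $f=\Phi/\Phi(0)$. As $\Phi<1$, we have $f\geq\Phi$, and (b) follows from (\ref{choice}). Property (a) follows from the first and third bounds in (\ref{free}) and the choice of $p_i$.

For (c), take $j=j(i)$ with $\eps_i\leq\delta$, and use $\Phi^{1/2}\leq\sum_lp_l^{1/2}\phi_l^{1/2}$. By (\ref{choice}), the terms with $l<i$ contribute at most $L_j$ to the integral. By (\ref{before}), the others contribute at most $\sqrt2\sum_lp_l^{1/2}I(\eps_l^2/2)\leq\sqrt2$.

\textbf{Step 4: convolution equivalence.} By (a), $\Fb(x)=e^{-x}f(x)$ is a continuous, strictly decreasing tail with density at most $\frac32\Fb$. Also by (a), $\widehat F(1)<\infty$ and $f(x)\to0$.

Fix $z$. By (\ref{far}), $\phi_i(x-z)\sim\phi_i(x)$ for each $i$. By (\ref{free}), the shift by $z$ changes $\sum_{l\geq i}p_l\phi_l$ by a factor between $e^{-\eps_i|z|}$ and $e^{\eps_i|z|}$. Since $\eps_i\to0$, we conclude that $f(x-z)\sim f(x)$.

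Next, expand $\Phi(z)\Phi(x-z)$. Bound the diagonal terms both by (\ref{free}) and by (\ref{bb}) with (\ref{far}). In a cross term with indices $i<l$, apply the first bound of (\ref{free}) to $\phi_l$. For $x\geq2A$, this gives
\[
\int_A^{x-A}\frac{\Phi(z)\Phi(x-z)}{\Phi(x)}\,\dd z\leq\sup_ip_i\min\big\{14B_{\eps_i}(0),\,C_i^2B_{\eps_i}(A)\big\}+2\sum_ip_i\int_A^\infty\phi_ie^{\eps_{i+1}\psi}.
\]
The right-hand side tends to zero as $A\to\infty$, by (\ref{next}) and the choice of $p_i$. Now write
\[
\overline{F*F}(x)=2\int_0^A\Fb(x-z)F(\dd z)+\int_A^{x-A}\Fb(x-z)F(\dd z)+\Fb(A)\Fb(x-A).
\]
Divide by $\Fb(x)$, and let first $x\to\infty$ and then $A\to\infty$. The first term tends to $2\widehat F(1)$. The second tends to zero by the preceding estimate and the bound on the density. The third tends to $\lim_Af(A)=0$. Hence $F\in\mathscr S(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

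By rescaling, we may take $\gamma=1$. Put $\lambda_j=1/(j+2)$, and write $K_j$ for $K_{\lambda_j}$ and $L_j=\log K_j$. Since $h$ is unbounded, $K_j\to\infty$. Choose $u_j=e^{-s_j}$ and $v_j=e^{-t_j}$ with
\begin{align}\label{max}
u_j^{\lambda_j}h(u_j,v_j)\geq K_j/2.
\end{align}
By (\ref{h}), $s_j\wedge t_j\geq L_j-\log2$. Let
\[
M(x)=\sup\{h(u,v):e^{-2x}\leq u\leq1,\ 0<v\leq1\}.
\]
Then $1\leq M(x)\leq K_\lambda e^{2\lambda x}$ for every $\lambda>0$, so $\log M(x)=o(x)$.

Apply Lemma \ref{build} to $(t_j,L_j)$ to obtain $G$. Apply it again to $(s_j,L_j)$, along the resulting subsequence, to obtain $F$ and $f$. From now on, $j$ is large and belongs to the final subsequence, and constants do not depend on $j$.

Define $x_j$ and $y_j$ by $\Fb(x_j)=u_j$ and $\Gb(y_j)=v_j$. Properties (a) and (b) give $f(s_j-2\log L_j)\geq L_j^{-2}$, that is, $\Fb(s_j-2\log L_j)\geq u_j$. The same argument applies to $G$. Since $f$ is bounded, we obtain
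\[
s_j-2\log L_j\leq x_j\leq s_j+C,\qquad y_j\geq t_j-2\log L_j.
\]
In particular, $x_j\sim s_j$, $y_j\to\infty$ and $L_j=O(x_j)$.

Take $(x,y)=(nx_j,ny_j)$ and write $\lambda=\lambda_j$. The event $\cE$ occurs if $X_i>x_j$ and $Y_i>y_j$ for every $i$. By (\ref{max}),
\begin{align}\label{denom}
P(\cE)\geq D(u_j,v_j)^n\geq\left(\frac{K_j}{2L_j^4}\right)^ne^{-(1-\lambda)x-y}.
\end{align}

We compare this with upper bounds from Markov's inequality. Let $W=e^{(1-\lambda)X+Y}$. For an integer $m\geq0$, Lemma \ref{dom}(i) with $\cA=\{X>m\}$ yields
\[
E[W;m<X\leq m+1]\leq e^{(1-\lambda)(m+1)}\,\widehat G(1)\,\Fb(m)\sup_vh(\Fb(m),v).
\]
The supremum is at most $K_j\Fb(m)^{-\lambda}$. It is also at most $M(m)$, since $\Fb(m)\geq e^{-2m}$ by (a). As $f$ is bounded and $\lambda<1/2$,
\[
E[W;m<X\leq m+1]\leq Cf(m)^{1/2}\min\{K_j,M(m)\}.
\]
Because $\log f$ is Lipschitz and $M$ is non-decreasing, sums over $m$ are bounded by constant multiples of the corresponding integrals. Thus (a) and (c) give, for fixed $\delta\in(0,1/2)$,
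\[
EW\leq CK_j,\qquad E[W;X\leq(1-2\delta)x_j]\leq CL_j.
\]

On $\cE$, the product of the $n$ independent copies of $W$ exceeds $e^{(1-\lambda)x+y}$. Markov's inequality and (\ref{denom}) therefore give
\begin{align}\label{small}
Q\big(X_k\leq(1-2\delta)x_j\big)\leq\left(\frac{2L_j^4}{K_j}\right)^nCL_j\,(CK_j)^{n-1}\leq\frac{C(\log K_j)^{4n+1}}{K_j}\to0.
\end{align}
In the same way, for all $z\geq0$,
\begin{align}\label{over}
Q(S_n>nx_j+z)\leq CL_j^{4n}e^{-(1-\lambda)z}\leq Cx_j^{4n}e^{-z/2}.
\end{align}
By (\ref{over}), $S_n/x_j\to n$ in $Q$-probability, and all moments of $S_n/x_j$ stay bounded. Since (\ref{small}) holds for every $k$ and $\delta$, it follows that $X_k/x_j\to1$ in $Q$-probability. Since $0\leq X_k\leq S_n$, all moments of $X_k/x_j$ tend to $1$. For $\zeta<1/n$, we also have $Q(X_k>\zeta x)\to1$. This proves (\ref{equal}).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

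Lemmas \ref{light} and \ref{heavy} show that (ii) implies (i).

For the converse, we first record a consequence of (\ref{H}) that is also valid for real-valued losses. Put $N(t)=P(X_1>tx,\cE)$. By (\ref{H}) with $\zeta=1$, the law of $X_1/x$ given $\{X_1>x\}\cap\cE$ has $\beta$th moment tending to $\alpha/(\alpha-\beta)$ for every $\beta\in(0,\alpha)$. These laws on $[1,\infty)$ are therefore tight. By uniform integrability, every limit law has these moments, and by uniqueness of Mellin transforms it is the Pareto law. Hence
\begin{align}\label{N}
N(t)\sim t^{-\alpha}N(1),\qquad t\geq1.
\end{align}
For non-negative losses, $N(t)=R(tx,y)$ when $t\geq1$. Now assume (i), and take $\Fb(x)=x^{-\alpha}$ for $x\geq1$.

\subsubsection*{$\bullet$ Proof of (C1)}

Take $G=F$ and $\lambda\in(0,1)$. By (\ref{N}), there is $x_0$ such that $R(2x,y)\leq2^{-\alpha(1-\lambda)}R(x,y)$ for $x,y\geq x_0$. Moreover, $R(x_0,y)\leq P(T_n>y)\leq Cy^{-\alpha}$. By iteration,
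\[
D(x^{-\alpha},y^{-\alpha})\leq R(x,y)\leq Cx^{-\alpha(1-\lambda)}y^{-\alpha},\qquad x,y\geq x_0.
\]
Together with (\ref{h}), this proves (\ref{P}). If $h$ were unbounded, Theorem \ref{thm1} would contradict (\ref{L}). So (C1) holds.

\subsubsection*{$\bullet$ Proof of (C2)}

Suppose that (C2) fails. Then there are $s\in(0,1)$, $\eps>0$ and $(u_j,v_j)\to(0,0)$ with
\begin{align}\label{bad}
|h(su_j,v_j)-h(u_j,v_j)|\geq\eps.
\end{align}
Passing to a subsequence, assume that $z_j=v_j^{-1/\alpha}$ is increasing and that $z_j\geq2^j$. Let $G$ be the distribution of $Z+\sum_jj\mathbf 1(Z>z_j)$, where $Z$ has distribution $F$. The added term is $O(\log^2Z)$ for large $Z$, so $G\in\mathscr R_{-\alpha}$. With $y_j=z_j+j(j+1)/2$, we have $\Gb=v_j$ on $[y_j-j,y_j]$.

Split the expectation $Eq_x(y_j-T_{n-1})$ into three parts. The event $\{T_{n-1}\leq j\}$ contributes $v_jh(\Fb(x),v_j)P(T_{n-1}\leq j)$. The event $\{T_{n-1}>y_j\}$ contributes $(n-1+o(1))v_j$. Since $q_x\leq C\Gb$, the rest is at most
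\begin{align*}
&CE\big[\Gb(y_j-T_{n-1});\,j<T_{n-1}\leq y_j\big]\\
&\qquad=C\big[P(T_n>y_j)-P(T_{n-1}>y_j)-v_jP(T_{n-1}\leq j)\big],
\end{align*}
which is $o(v_j)$ by (\ref{conv}). Hence, uniformly in $x$,
\[
R(x,y_j)=\Fb(x)v_j\big(n-1+h(\Fb(x),v_j)+o(1)\big).
\]
Apply (\ref{N}) with $x=u_j^{-1/\alpha}$, $y=y_j$ and $t=s^{-1/\alpha}$. As $h$ is bounded, the result contradicts (\ref{bad}).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm3}}

Interchanging the portfolios replaces $h(u,v)$ by $h(v,u)$. So Lemmas \ref{light} and \ref{heavy} show that (ii) implies (i). Conversely, (i) implies (C1), (C2) and (C2$'$) by Theorem \ref{thm2}. By symmetry, it remains to prove that $h\to1$ at $(1,0)$.

Suppose not. In view of (\ref{h}), there are $p>0$ and $(u_j,v_j)\to(1,0)$ with
\[
P(U>u_j,\ V\leq v_j)=v_j\big(1-u_jh(u_j,v_j)\big)\geq2pv_j.
\]
Pass to a subsequence such that $u_j$ is strictly increasing, $1-u_{j+1}\leq pv_j$ and $1-u_j\leq2^{-j^2}$. Let $Y=V^{-1/\alpha}$ and $X=\varphi(U)$. Here $\varphi$ is continuous and strictly decreasing, $\varphi(u)=u^{-1/\alpha}$ near $0$, and $\varphi(u_j)=-2^j$. Then $F,G\in\mathscr R_{-\alpha}$ and $F(-x)=o(\Fb(x))$.

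Take $x=2^j$ and $y=v_j^{-1/\alpha}$, so that $P(-2x\leq X<-x,\ Y>y)\geq p\Gb(y)$. Write $S'=S_n-X_1$ and $T'=T_n-Y_1$. Since the $Y_i$ are positive and the pairs are independent, the event
\[
\cA=\{-3x\leq S'\leq-x/2,\ T'>y\}
\]
has probability at least $(p+o(1))\Gb(y)$.

Put $\Pi(z,w)=P(X>z,Y>w)$ and $\xi_t=x\vee((x-S')/t)$. Conditioning on $(S',T')$ gives $N(t)=E\,\Pi(t\xi_t,y-T')$. Inequality (\ref{q}) is available here: its proof uses (C2) for $w>c$, and its left-hand side vanishes for $w<0$ because $Y>0$. Apply it at $\xi_4\geq x$ with $t=4$, and use $q_z\leq C\Gb$ and $4^\alpha\Fb(4\xi_4)=\Fb(\xi_4)\leq\Fb(x)$. Taking expectations as in Lemma \ref{heavy}, we obtain
\[
4^\alpha N(4)-N(1)=E\big[\Pi(\xi_4,y-T')-\Pi(\xi_1,y-T')\big]+o(\Fb(x)\Gb(y)).
\]
The integrand is non-negative, because $\xi_4\leq\xi_1$. On $\cA$ we have $\xi_4=x$, $\xi_1\geq3x/2$ and $y-T'<0$, so the integrand is at least $\Fb(x)-\Fb(3x/2)$. Therefore
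\[
4^\alpha N(4)-N(1)\geq\big(p(1-(2/3)^\alpha)+o(1)\big)\Fb(x)\Gb(y).
\]
On the other hand, $N(1)\leq R(x,y)=O(\Fb(x)\Gb(y))$ by (C1) and (\ref{Rq}). This contradicts (\ref{N}).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm4}}

Again take $\gamma=1$.

\subsubsection*{$\bullet$ The case $\kappa<a-1$}

For $b>1$, let $\Gamma_b$ be the distribution with tail $(1+x)^{-b}e^{-x}$, $x\geq0$. It satisfies $\widehat{\Gamma_b}(1)<\infty$. If $Z$ has distribution $\Gamma_a$, $F$ or $G$, then for fixed $\eps>0$, large $x$ and all $z\geq0$,
\begin{align}\label{one}
P(Z>\eps x,\ Z+z>x)\leq Cx^{-a}e^{-x}e^z.
\end{align}
Put $b=a-\kappa>1$. By (\ref{log}), for all real $x$ and $y$,
\[
P(X>x,Y>y)\leq C\,\overline{\Gamma_b}(x)\overline{\Gamma_a}(y)\qquad\text{and}\qquad P(X>x,Y>y)\leq C\,\overline{\Gamma_a}(x)\overline{\Gamma_b}(y).
\]
On $\cE$, some $Y_l$ exceeds $y/n$. For each $l$, apply Lemma \ref{dom}(ii) with the first bound for the $l$th pair and the second bound for the other pairs.

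By (\ref{one}), the factor belonging to $\{Y_l>y/n,T_n>y\}$ is $O(\Gb(y))$. The factor belonging to $\{X_1\wedge X_2>\eps x,S_n>x\}$ is $o(\Fb(x))$. Indeed, one of the indices $1,2$ differs from $l$, and (\ref{one}) applies to that coordinate. The other coordinate contributes a tail of a convergent exponential moment. The factor belonging to $\{X_1>(1+t)x\}$ is at most $e^{-(1+t)x}$. Since $P(\cE)\geq P(X_1>x,Y_2>y)=\Fb(x)\Gb(y)$, Lemma \ref{light}(i) applies with $d=a$ and gives (\ref{L}).

\subsubsection*{$\bullet$ The case $\kappa\geq a-1$}

It suffices to treat $\kappa=a-1$. Let $r_1$ be large and $r_{j+1}=r_j^2$. Let $\mu$ be the measure that equals $r_j^\kappa F\otimes G$ on each square $(r_j,2r_j]^2$ and vanishes elsewhere. For large $r_1$, its marginals satisfy $\mu_1\leq F/2$ and $\mu_2\leq G/2$ as measures. Give $(X,Y)$ the law
\[
\mu+\frac{(F-\mu_1)\otimes(G-\mu_2)}{1-\mu(\mathbb R^2)}.
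\]
Its marginals are $F$ and $G$, and the second term is at most $2F\otimes G$. Since $\Fb(r_j)\vee\Gb(r_j)\leq e^{-r_j}$,
\[
h(u,v)\leq2+\sum_jr_j^\kappa\left(1\wedge\frac{e^{-r_j}}{u\vee v}\right)\leq C\left(\log\frac e{u\vee v}\right)^\kappa.
\]
So (\ref{log}) holds. We have $\int_r^{2r}e^zF(\dd z)\asymp r^{1-a}$ as $r\to\infty$, and likewise for $G$. Hence
\[
Ee^{X+Y}\leq2\widehat F(1)\widehat G(1)+C\sum_jr_j^{1-a}<\infty.
\]

Write $r=r_j$, and take $x=3r$ and $y=r$. Placing the first pair in the $j$th square gives, for some $c>0$,
\begin{align}\label{split}
P(r<X_1\leq2r,\ \cE)\geq r^\kappa\big(\Gb(r)-\Gb(2r)\big)\int_r^{2r}\Fb(3r-z)F(\dd z)\geq c\,\Fb(x)\Gb(y).
\end{align}
Let $\cA=\{2r<X_1<6r,\ X_i\leq r\text{ for }i\geq2\}$. For large $j$, on $\cA\cap\{Y_l>y/n\}$, the first and the $l$th pairs lie outside all the squares. For an upper bound, we may therefore replace their laws by $2F\otimes G$. Then $X_1$ and $Y_l$ are independent of each other and of the remaining losses. Integrate them out by (\ref{one}), use $Ee^{X+Y}<\infty$, and sum over $l$. This gives
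\begin{align}\label{single}
P(\cA\cap\cE)=O(\Fb(x)\Gb(y)).
\end{align}

Suppose that (\ref{L}) holds. By its case $\zeta=0$ and the method of moments, the law of each $X_k/x$ under $Q$ converges to the Bernoulli law with mean $1/n$. Hence $Q(r<X_1\leq2r)\to0$. Since $S_n>x$, the number of $X_k/x$ near $1$ is at least one with probability tending to one. Its mean tends to one, so $Q(\cA)\to1/n$. These two limits contradict (\ref{split}) and (\ref{single}).\hfill$\blacksquare$

\section*{References}
\begingroup\small\parindent=0pt\parskip=4pt

Chen, Z., Wang, B. and Cheng, D. (2025). Asymptotics of higher-order conditional tail moments for convolution-equivalently distributed losses. arXiv:2504.15557.

Das, B. and Fasen-Hartmann, V. (2018). Hidden regular variation, copula models, and the limit behavior of conditional excess risk measures. arXiv:1802.01936.

Geluk, J. and Tang, Q. (2009). Asymptotic tail probabilities of sums of dependent subexponential random variables. \emph{Journal of Theoretical Probability}, 22, 871--882.

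Hu, H., Geng, B., Liu, J. and Wang, S. (2026). The conditional higher moment risk measure: second-order asymptotics with FGM contagion. arXiv:2607.16601.

Ji, L., Tan, K. S. and Yang, F. (2021). Tail dependence and heavy tailedness in extreme risks. \emph{Insurance: Mathematics and Economics}, 99, 282--293.

Jiang, T., Wang, Y. and Cui, Z. (2018). On the almost decrease of a subexponential density. arXiv:1808.06433.

Kl\"uppelberg, C. (1989). Subexponential distributions and characterizations of related classes. \emph{Probability Theory and Related Fields}, 82, 259--269.

Konstantinides, D. G. and Passalidis, C. D. (2024). Joint tail of randomly weighted sums under generalized quasi asymptotic independence. arXiv:2408.01010.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83, 169--187.

Lehtomaa, J. (2015). A note on limiting behaviour of constrained sums of two variables. arXiv:1504.08118.

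Li, J. (2018). On the joint tail behavior of randomly weighted sums of heavy-tailed random variables. \emph{Journal of Multivariate Analysis}, 164, 40--53.

Li, J. (2023). Asymptotic results on tail moment and tail central moment for dependent risks. \emph{Advances in Applied Probability}, 55, 1116--1143.

Pakes, A. G. (2004). Convolution equivalence and infinite divisibility. \emph{Journal of Applied Probability}, 41, 407--424.

Wang, B. and Li, J. (2024). Asymptotic results on tail moment for light-tailed risks. \emph{Insurance: Mathematics and Economics}, 114, 43--55.

Watanabe, T. and Yamamuro, K. (2015). Two non-closure properties on the class of subexponential densities. arXiv:1505.06912.

\endgroup
\end{document}
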